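\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hX}{\hat X}
\newcommand{\hY}{\hat Y}
\allowdisplaybreaks

\begin{document}
\title{Information-Theoretic Limits of Matching Shuffled Data under an Arbitrary Unknown Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many learning tasks start from two views of the same $n$ individuals, where the correspondence between the views is lost and the map from one view to the other is unknown. Sharp thresholds for restoring the correspondence have been found one model at a time. We solve the problem to leading order for an arbitrary prior on the map, assuming independent inputs of known law and a moment condition. For every set of individuals, we show that the log-posterior probability of their true partners is given, up to $o(n\log n)$, by a variational formula that involves only the likelihood of correctly paired data. The formula covers records, graphs and hypergraphs. When the individuals are equally informative, it yields an all-or-nothing law: almost all of them can be matched if the mutual information of the paired views exceeds $n\log n$, and almost none if it falls short. As an application, we obtain the sharp threshold of high-dimensional shuffled linear regression with any number of responses and any noise level.
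\end{abstract}

\section{Introduction}

Supervised learning presumes that we know which output belongs to which input. This knowledge is missing when two embeddings of one corpus are to be aligned, when two files without common identifiers are merged, or when an adversary tries to link known records to a release that was secretly encoded and then shuffled. In each case there are two unknowns, the matching and the map between the views, and either one would help to find the other. In this paper we ask when the matching can be recovered with neither in hand.

For independent records and a known map, the answer is well understood: a record can be matched when it shares more than $\log n$ nats with its partner. An unknown map makes the records dependent. The first few pairs may carry almost no information, and a wrong matching can be explained away by a wrong map. In the language of wireless communication, the channel is non-coherent \cite{MH,ZT}. The usual random-coding argument does not apply to it, because all $n!$ codewords are rearrangements of one list.

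We prove three results. First, we give a formula for the posterior probability of every part of the true matching, in a general exchangeable model (Theorem~\ref{thm:main}). It bounds the number of individuals that any method can match (Corollary~\ref{cor:acc}). Second, for homogeneous models we prove an all-or-nothing transition at the point where the non-coherent mutual information equals $n\log n$ (Theorem~\ref{thm:aon}). Third, we locate this point for shuffled regression with many responses (Theorem~\ref{thm:lin}). The results are information-theoretic. We make no claim about efficient algorithms, or about recovery without a single error.

\noindent\textbf{Related work.} Alignment of databases with a known joint law is studied in \cite{CMK,DCK,SGE,KNW}. Sharp thresholds for Gaussian and Erd\H{o}s--R\'enyi graph matching appear in \cite{WXY}. In sparse regimes they are governed by densest-subgraph problems \cite{DD,Du}, and a related variational formula holds for planted subgraphs \cite{LPRZ}. For an unknown linear map with one response, \cite{PWC} finds the order of the logarithm of the critical signal-to-noise ratio, and \cite{LWX} finds the constant in dimension $o(n)$. For several responses, \cite{ZSL} gives necessary and sufficient conditions that do not locate a sharp threshold. Detection of hidden linear dependence is treated in \cite{GWX}, and sample complexity bounds for unsupervised translation in \cite{GGKP}.

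The closest works concern Gaussian point clouds related by an unknown rotation. Sharp thresholds in dimension $o(\log n)$ are proved in \cite{WWXY}, and higher dimensions are considered in \cite{EGMM,NSX}. The recent paper \cite{UG} follows the passage from the database threshold to the graph threshold in Gaussian models, and describes it by an information criterion. Our first two theorems need no Gaussian structure and no parametric form of the map.

The proof borrows three devices: revealing a few coordinates to weaken correlations \cite{Mon,RT}, passing to a maximal set outside which a measure is spread \cite{ALWZ}, and guessing a partner in proportion to a likelihood score \cite{OLV}. In the application we treat a secret Gaussian projection as a non-coherent channel, as was done in \cite{ZLW,SKD} to bound privacy leakage.

\noindent\textbf{Paper organization.} Section II sets up the model, and Section III states the results. Section IV contains the proofs, with one random matrix estimate deferred to the appendix. Section V evaluates the regression threshold in several regimes.

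\section{Formulation and Background}

There are $n\ge2$ individuals. Each nonempty $e\subseteq[n]$ carries two random \emph{entries} $X_e$ and $Y_e$ with values in standard Borel spaces. Singletons carry records, pairs carry edges, and unused entries are constant. For a set $A$ of individuals we write $X_A=(X_e)_{e\subseteq A}$ and $Y_A=(Y_e)_{e\subseteq A}$, and we put $X=X_{[n]}$, $Y=Y_{[n]}$.

\begin{definition}[Linkage model]\label{def:model}
The pair $(X,Y)$ is a linkage model if
\begin{enumerate}
\item[(i)] its law is invariant under relabeling the individuals in both views at once;
\item[(ii)] the entries of $X$ are independent, and for every $A$ the collection $(X_e)_{e\not\subseteq A}$ is independent of $(X_A,Y_A)$.
\end{enumerate}
\end{definition}

The main example is learning with an unknown map:
\begin{align}
\theta\sim\text{any prior},\qquad X_a\ \text{i.i.d. and independent of }\theta,\qquad Y_a\sim P_\theta(\cdot\mid X_a)\ \text{independently}. \label{eq:example}
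\end{align}
Correlated Erd\H{o}s--R\'enyi graphs, Wigner matrices and their hypergraph analogues are also linkage models.

To describe the loss of labels, we append to each record $Y_a$ an independent uniform \emph{pseudonym} $\pi_a\in[0,1]$. This preserves (i) and (ii), and it does not change the information between the paired views.

\begin{definition}[Masking]
For $H\subseteq A$, the array $Y_A$ \emph{with $H$ masked} is the orbit of $Y_A$ under the permutations of $H$. Thus the members of $H$ are known only by pseudonym. We write $Y^T$ for $Y$ with $[n]\setminus T$ masked.
\end{definition}

For fixed $H$, property (i) shows that the assignment $\pi_H=(\pi_a)_{a\in H}$ is uniform over its $|H|!$ possible values, given the masked array and any entries of $X$ that do not meet $H$.

The learner knows the model, observes $(X,Y^\emptyset)$, and estimates $\pi$. This is equivalent to observing $Y$ after a uniformly random relabeling. We denote by $\mu(A)$ the posterior probability, given $(X,Y^\emptyset)$, of the true value of $\pi_A$.

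Let $\iota(U;O)=\log\frac{dP_{UO}}{d(P_U\times P_O)}(U,O)$ be the information density, and set
\begin{align}
i(T):=\iota(X_T;Y),\qquad \iota_k:=\iota(X_{[k]};Y_{[k]}),\qquad I_k:=\E\iota_k=I(X_{[k]};Y_{[k]}).
\end{align}
These quantities refer to correctly paired data. In \eqref{eq:example}, $\theta$ is integrated out.

\begin{definition}[Regularity]
For $K\ge1$, a linkage model is $K$-regular if the densities $\iota_k$ exist and $\E(\iota_k-\iota_{k-1})_+^2\le K^2\log^2n$ for all $1\le k\le n$.
\end{definition}

In particular $I_k-I_{k-1}\le K\log n$. Regularity says that no individual brings much more information than is needed to name it. We use two standard facts.

\begin{proposition}[Donsker--Varadhan, see \cite{PW}]\label{prop:dv}
For probability measures $P,Q$ and $f\ge0$, $\E_Pf\le D(P\|Q)+\log\E_Qe^f$.
\end{proposition}

\begin{proposition}[See \cite{DS,MP}]\label{prop:rmt}
Let $G$ be a $p\times q$ standard Gaussian matrix with $p\ge q$. With probability at least $1-2e^{-z^2/2}$, all its singular values lie within $\sqrt q+z$ of $\sqrt p$. If $p\to\infty$ and $q/p$ has a positive limit, the empirical spectral law of $G^\top G/p$ converges weakly in probability to a deterministic law.
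\end{proposition}

\noindent\textbf{Notation.} Logarithms are natural. The \emph{prior} of a collection of entries of $X$ is the product of their laws. Conditional densities of such collections are taken with respect to the prior, and are chosen to integrate to one for every value of the conditioning. We abbreviate $A\cup\{a\}$ to $A\cup a$, and $X_A\setminus X_{A'}$ denotes the entries of $X_A$ that are not in $X_{A'}$.

\section{Limits of Matching}

We begin with a formula for all regular models, and then specialize twice.

\subsection{Arbitrary Linkage Models}

Charge $\log n$ for naming the partner of an individual, and define
\begin{align}
\Phi(A):=\max_{T\supseteq A}\big\{i(T)-|T|\log n\big\}.
\end{align}

\begin{theorem}[Posterior of the Matching]\label{thm:main}
There is an absolute constant $C$ such that every $K$-regular linkage model satisfies
\begin{align}
\E\max_{A\subseteq[n]}\Big|\log\frac1{\mu(A)}-\big(\Phi(\emptyset)-\Phi(A)\big)\Big|\le \xi_n:=CKn(\log n)^{8/9}.
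\end{align}
In particular, up to an error of $\xi_n$,
\begin{align}
H(\pi\mid X,Y^\emptyset)=\E\max_{T\subseteq[n]}\big\{(n-|T|)\log n-i([n])+i(T)\big\}. \label{eq:equiv}
\end{align}
\end{theorem}

Let $T_\lambda$ be a maximizer of $i(T)-\lambda|T|\log n$. The next statement places the number of individuals that can be matched with $o(n\log n)$ nats of advice between $|T_1|$ and $|T_{1-\eta}|+o(n)$.

\begin{corollary}\label{cor:acc}
We have $H(T_1,\pi_{T_1}\mid X,Y^\emptyset)\le\xi_n+n$. Conversely, let an estimator receive $(X,Y^\emptyset)$ and arbitrary advice taking at most $e^\chi$ values, and let $A$ be the set that it matches correctly. For every $\eta>0$,
\begin{align}
\E\big(|A|-|T_{1-\eta}|\big)_+\le\frac{\xi_n+n+\chi}{\eta\log n}.
\end{align}
\end{corollary}

\begin{remark}
If $\theta$ in \eqref{eq:example} is known, then $i$ is additive and \eqref{eq:equiv} becomes $n\E(\log n-\iota_1)_+$. For sparse correlated graphs, $i(T)$ is to leading order proportional to the number of common edges inside $T$, and $\Phi$ becomes a densest-subgraph problem of the kind found in \cite{DD,Du}. Some advice is needed in general, since the endpoints of an isolated edge cannot be told apart, however informative its weight is.
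\end{remark}

\subsection{Homogeneous Models}

For $k\le l$, let $\lambda_{k,l}:=\iota(X_{[k]};Y_{[l]})-\iota(X_{[k-1]};Y_{[l]})$. We call a sequence of models \emph{homogeneous} if these increments concentrate:
\begin{align}
\max_{l\le n}\sum_{k=1}^l\E\big|\lambda_{k,l}-\E\lambda_{k,l}\big|=o(n\log n). \label{eq:hom}
\end{align}

\begin{theorem}[All or Nothing]\label{thm:aon}
Fix $K\ge1$ and $\epsilon\in(0,1)$, and consider a homogeneous sequence of $K$-regular linkage models.
\begin{enumerate}
\item[(a)] If $I_n\le(1-\epsilon)n\log n$, every estimator matches $o(n)$ individuals in expectation.
\item[(b)] If $I_n\ge(1+\epsilon)n\log n$, a draw from the posterior matches $n-o(n)$ individuals in expectation, with no advice.
\end{enumerate}
\end{theorem}

\begin{remark}
In \eqref{eq:example}, $I_n$ is the cumulative logarithmic loss of the Bayes predictor of $Y_1,Y_2,\dots$ that sees no inputs, minus that of the Bayes predictor that sees correctly paired inputs. Shuffled data can therefore be matched once the area between these two learning curves exceeds $n\log n$.
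\end{remark}

\subsection{Regression with Many Responses}

Let $X_1,\dots,X_n$ be independent and uniform on the unit sphere of $\mathbb R^d$, and let
\begin{align}
Y_a=\sqrt t\,\Theta^\top X_a+\sqrt{1-t}\,Z_a\in\mathbb R^m, \label{eq:lin}
\end{align}
where the unknown $\Theta\in\mathbb R^{d\times m}$ and the noise vectors $Z_a$ have i.i.d. $\mathcal N(0,1)$ entries. Here $t\in(0,1)$, and $s:=t/(1-t)$ is the signal-to-noise ratio. The same model describes the release of a database through a secret random projection followed by a shuffle. With $\Sigma_k:=\sum_{a\le k}X_aX_a^\top$, define
\begin{align}
J_k:=\frac m2\Big(k\log(1+s)-\E\log\det(I+s\Sigma_k)\Big). \label{eq:J}
\end{align}
The first term is the coherent Gaussian capacity. The second is the information spent on learning $\Theta$.

\begin{theorem}[Threshold for Shuffled Regression]\label{thm:lin}
Suppose that $d/\log n\to\infty$ and that $d/n$ stays bounded away from $1$. Let $m\ge1$ and $t\in(0,1)$ depend on $n$ arbitrarily, and fix $\epsilon\in(0,1)$. If $J_n\le(1-\epsilon)n\log n$, every estimator matches $o(n)$ records in expectation. If $J_n\ge(1+\epsilon)n\log n$, some estimator matches $n-o(n)$ records in expectation.
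\end{theorem}

\section{Proofs}

A bounded number of subsets of $[n]$ can be described with $O(n)$ nats, which is negligible on the scale $n\log n$. The following lemma therefore lets us choose such subsets after seeing the data. Call $R$ a \emph{log-ratio} if $R=\log\frac{p(U\mid O)}{q(U\mid O)}$, where $p$ is the true conditional density of $U$ given $O$ and $q$ is any conditional density.

\begin{lemma}\label{lem:basic}
Let $\mathcal W$ be a finite set.
\begin{enumerate}
\item[(a)] A log-ratio satisfies $\E e^{-R}\le1$. Hence $\Pr(R<-z)\le e^{-z}$, $\E R_-\le1$ and $\E|R|\le\E R+2$.
\item[(b)] If $\E e^{-R_w}\le1$ for all $w\in\mathcal W$, then $\E\max_w(-R_w)\le\log|\mathcal W|$.
\item[(c)] For each fixed $w\in\mathcal W$, let $P_w$ be the conditional law of $U_w$ given $O_w$. For every random index $W$,
\[
\E\,D\big(P_{U_W\mid O_W,W}\,\big\|\,P_W(\cdot\mid O_W)\big)\le\log|\mathcal W|.
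\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by integrating $q$ and using Markov's inequality, and (b) follows from Jensen's inequality. In (c), by Bayes' rule, the density ratio on $\{W=w\}$ is $\Pr(W=w\mid U_w,O_w)/\Pr(W=w\mid O_w)$. Its numerator is at most one, and $\E\sum_w\mathbf 1\{W=w\}/\Pr(W=w\mid O_w)\le|\mathcal W|$. Apply Jensen's inequality again.
\end{proof}

\subsection{Theorem 1}

We prove a stronger statement, in which the partners of $A$ are given and only $X_S$ is observed. For $A\subseteq S$, let
\begin{align}
\Lambda(A,S):=\iota(X_S;Y^A),\qquad \Psi(A,S):=\max_{A\subseteq T\subseteq S}\big\{i(T)-|T\setminus A|\log n\big\}.
\end{align}
For fixed disjoint $T,F\subseteq S$, the prior law of $\pi_F$ given $Y^T$ is uniform. The number of its values lies between $|F|!\ge n^{|F|}e^{-n}$ and $n^{|F|}$. Bayes' rule then gives, at the true value of $\pi_F$,
\begin{align}
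\Big|\log\frac1{\Pr(\pi_F\mid X_S,Y^T)}-\Big(|F|\log n-\Lambda(T\cup F,S)+\Lambda(T,S)\Big)\Big|\le n. \label{eq:bayes}
\end{align}
All implied constants in this subsection are absolute.

\begin{lemma}\label{lem:master}
In a $K$-regular linkage model, $\E\max_{A\subseteq S}|\Lambda(A,S)-\Psi(A,S)|=O\big(Kn(\log n)^{8/9}\big)$.
\end{lemma}

\begin{proof}
Both $\max(\Psi-\Lambda)$ and $\max(\Lambda-\Psi)$ are nonnegative, as the choice $A=S=\emptyset$ shows. We bound them separately.

Fix $A\subseteq T\subseteq S$. The density $e^{i(T)}$ depends on $Y$ only through $Y^T$, because the remaining assignment is uniform given $(X_T,Y^T)$. Average this density over the possible values of $\pi_{T\setminus A}$. The result is a conditional density for $X_S$ given $Y^A$, and it is at least $e^{i(T)}n^{-|T\setminus A|}$. By Lemma~\ref{lem:basic}(a,b), $\E\max(\Psi-\Lambda)\le n\log4$.

The other direction takes six steps. We choose a maximal set $T$ whose partners are cheap to identify, and show that the remaining masked individuals carry almost no information. If they did, a predictor trained without them would recognize them, and $T$ would not be maximal.

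\smallskip\noindent\emph{Step 1: a maximal set.}
Let $M=\lceil(\log n)^{1/3}\rceil$ and $\eta=M^{-1/3}$. Let $(A,S)$ maximize $\Lambda-\Psi$, and then let $T$ maximize
\begin{align}
\Lambda(T,S)-(1-\eta)|T|\log n\qquad\text{over }A\subseteq T\subseteq S. \label{eq:T}
\end{align}
Break ties uniformly at random. Then $W=(T,S)$ takes at most $3^n$ values, and the law of $(X,Y,W)$ is invariant under relabeling. Comparing $T$ with $A$ in \eqref{eq:T} gives
\[
\max(\Lambda-\Psi)\le\Lambda(T,S)-i(T)+\eta n\log n.
\]

Let $U$ be a collection of entries of $X$ whose index set is determined by $W$. Define
\[
\kappa(U\mid O):=\E\,D\big(P_{U\mid O,W}\,\big\|\,\text{prior of }U\big)\ge0 .
\]
For disjoint collections $U,U'$ we have the chain rules
\begin{align}
\kappa(U,U'\mid O)=\kappa(U\mid O)+\kappa(U'\mid U,O),\qquad
\kappa(U\mid O,O')=\kappa(U\mid O)+I(U;O'\mid O,W). \label{eq:chain}
\end{align}
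Thus $\kappa$ is nondecreasing in both arguments and superadditive in the first. The same holds conditionally on each value of $W$. Every value of $\kappa$ below is at most $\kappa(X\mid Y)\le I_n+n\log3$, so it is finite.

Nonnegativity of relative entropy gives $\E\Lambda(T,S)\le\kappa(X_S\mid Y^T)$, and Lemma~\ref{lem:basic}(c) gives $\kappa(X_T\mid Y)\le\E i(T)+n\log3$. It therefore suffices to prove
\begin{align}
\kappa(X_S\mid Y^T)\le\kappa(X_T\mid Y)+O(K\eta n\log n). \label{eq:goal}
\end{align}
This is immediate for bounded $n$, so let $n$ be large. We will often use $M^2=O(M^{-1}\log n)$.

\smallskip\noindent\emph{Step 2: predicting one individual.}
Let $\beta=\lfloor n/M^2\rfloor$. Fix a set $V$ made of $N$ disjoint blocks of size $\beta$, such that $r=n-|V|$ satisfies $(M+1)\beta\le r<(M+2)\beta$. Then $r=O(n/M)$ and $N=O(M^2)$.

Fix a block $B$ and put $G=V\setminus B$. For $D\subseteq[n]\setminus G$ and $a\notin G\cup D$, define
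\[
\hX_D:=X_{S\cap(G\cup D)},\qquad \hY_D:=Y_{G\cup D}\text{ with }G\setminus T\text{ masked},\qquad U_a^D:=\hX_{D\cup a}\setminus\hX_D .
\]
Let $L_a^D$ be the logarithm of the conditional density of $U_a^D$ given $(\hX_D,\hY_{D\cup a},W)$, evaluated at the data. It is zero if $a\notin S$. By symmetry, its mean
\[
e_j:=\E L_a^D=\kappa(U_a^D\mid\hX_D,\hY_{D\cup a})
\]
depends only on $j=|D|$. By monotonicity of $\kappa$, it is nondecreasing in $j$.

We claim that there are $c_j\ge0$ with $\sum_jc_j\le n\log3$ such that, for every event $\mathcal E$,
\begin{align}
\E\big[L_a^D\mathbf 1_{\mathcal E}\big]\le K\log n\sqrt{\Pr(\mathcal E)}+c_j+3. \label{eq:dom}
\end{align}
Write $G'=G\cup D$ and $U'=X_{G'\cup a}\setminus X_{G'}$. Let $\lambda$ be the log-density of $U'$ given $(X_{G'},Y_{G'\cup a})$, and let $\lambda'$ be the same with $W$ added to the conditioning. Let $\delta=\iota(X_{G'\cup a};Y_{G'\cup a})-\iota(X_{G'};Y_{G'})$. Each of $\lambda'-L_a^D$, $\lambda'-\lambda$ and
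\[
\delta-\lambda=\iota(X_{G'};Y_{G'\cup a})-\iota(X_{G'};Y_{G'})
\]
is a log-ratio. Put $c_j=\E(\lambda'-\lambda)=I(U';W\mid X_{G'},Y_{G'\cup a})$. Lemma~\ref{lem:basic}(a) gives $\E(L_a^D-\delta)_+\le c_j+3$. Regularity and the Cauchy--Schwarz inequality now give \eqref{eq:dom}. Finally, reveal the individuals outside $G$ one at a time, first their $Y$-entries and then their $X$-entries. The $c_j$ are distinct terms in the resulting expansion of $I(X,Y;W)\le n\log3$. This proves the claim.

By telescoping and \eqref{eq:dom},
\[
\sum_{k=0}^{M\beta-1}(e_{k+\beta}-e_k+c_k)\le\sum_{j=M\beta}^{(M+1)\beta-1}e_j+\sum_{k=0}^{M\beta-1}c_k\le\beta(K\log n+3)+n\log3 .
\]
Hence some $k<M\beta$ satisfies
\begin{align}
e_{k+\beta}-e_k+c_k=O(KM^{-1}\log n). \label{eq:pin}
\end{align}
From now on $D$ is a fixed set of $k$ individuals outside $V$, the same for all blocks. For $a\in V$ we write $U_a,L_a$ for $U_a^D,L_a^D$, defined using the block that contains $a$.

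\smallskip\noindent\emph{Step 3: guessing partners.}
For $a,b\in B$, let $\ell_{ab}$ be the density that defines $L_a$, evaluated with $\hY_{D\cup b}$ in place of $\hY_{D\cup a}$ after renaming $b$ as $a$. Thus $\ell_{aa}=e^{L_a}$. Put
\[
\omega_a:=\log\Big(1+\frac1n\sum_{b\in B\setminus a}\ell_{ab}\Big),\qquad O:=\big(\hX_D,\hY_{D\cup(B\setminus a)}\big).
\]
Given $(O,W)$, the variable $e^{\omega_a}$ is a function of $U_a$ whose mean under the prior is at most $2$. Proposition~\ref{prop:dv} gives $\E\omega_a\le\log2+\kappa(U_a\mid O)$.

At least $\beta$ individuals $a'$ lie outside $G\cup D\cup(B\setminus a)$, and by symmetry they all have the same value of $\kappa(U_{a'}^D\mid O)$. For fixed sets $T$ and $S$, their disjoint collections $U_{a'}^D$ are jointly independent of $O$, by Definition~\ref{def:model}(ii). Superadditivity and Lemma~\ref{lem:basic}(c) give $\beta\,\kappa(U_a\mid O)\le n\log3$. Therefore
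\begin{align}
\E\omega_a=O(M^2). \label{eq:omega}
\end{align}

Let $Y^\circ$ be $\hY_{D\cup B}$ with $B\setminus T$ also masked, separately from $G\setminus T$. An observer of $(\hX_{D\cup B},Y^\circ,W)$ can compute the score $\ell_{ab}$ of every pseudonym in $B\setminus T$. For $a\in B\setminus T$, guess $\pi_a$ with probabilities proportional to these scores. Since $1+xy\le\max(1,x)(1+y)$ for $x,y\ge0$, the logarithmic loss of this guess is at most
\begin{align}
\log\Big(1+e^{-L_a}\sum_{b\in B\setminus a}\ell_{ab}\Big)\le(\log n-L_a)_++\omega_a. \label{eq:loss}
\end{align}

\smallskip\noindent\emph{Step 4: few individuals outside $T$ have a high score.}
Let $F=\{a\in V\setminus T:L_a\ge\log n\}$, which is a subset of $S$. Tell an observer of $(X_S,Y^T,W,F)$ the block of every pseudonym, and the pseudonyms of the $r$ individuals outside $V$. This costs at most $n\log(N+1)+r\log n$ nats, and it enables the guesses of Step 3 in all blocks. By \eqref{eq:omega} and \eqref{eq:loss},
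\[
H(\pi_F\mid X_S,Y^T,W,F)\le n\log(N+1)+r\log n+O(nM^2)=O(M^{-1}n\log n).
\]
On the other hand, maximality in \eqref{eq:T} gives $\Lambda(T\cup F,S)-\Lambda(T,S)\le(1-\eta)|F|\log n$. Use \eqref{eq:bayes}, and apply Lemma~\ref{lem:basic}(c) with the index $(W,F)$. This shows that the same entropy is at least $\eta\,\E|F|\log n-O(n)$.

By symmetry, $\Pr(a\in F)=O(1/(\eta M))=O(\eta^2)$ for every $a\in V$. Now \eqref{eq:dom} and \eqref{eq:pin} yield
\begin{align}
\E\big[\mathbf 1\{a\notin T\}(L_a-\log n)_+\big]\le\E\big[L_a\mathbf 1\{a\in F\}\big]=O(K\eta\log n). \label{eq:excess}
\end{align}

\smallskip\noindent\emph{Step 5: a masked block carries little information.}
Let $X^\circ=\hX_{D\cup(B\cap T)}$ and $U=\hX_{D\cup B}\setminus X^\circ$. By \eqref{eq:chain},
\begin{align}
u:=\kappa(U\mid X^\circ,Y^\circ)=\kappa(U\mid X^\circ,\hY_{D\cup B})-I(U;\pi_{B\setminus T}\mid X^\circ,Y^\circ,W). \label{eq:u}
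\end{align}
For the first term, reveal the members of $B$ one at a time and use monotonicity. This gives
\[
\kappa(\hX_{D\cup B}\setminus\hX_D\mid\hX_D,\hY_{D\cup B})\le\beta e_{k+\beta}.
\]
Superadditivity gives
\[
\kappa(X^\circ\setminus\hX_D\mid\hX_D,\hY_{D\cup B})\ge\sum_{a\in B}\E[\mathbf 1\{a\in T\}L_a].
\]
The first term of \eqref{eq:u} is the difference of the two left-hand sides.

For the second term, recall that $\pi_{B\setminus T}$ is uniform given $(X^\circ,Y^\circ)$ when $T$ and $S$ are fixed sets. By Lemma~\ref{lem:basic}(c),
\[
H(\pi_{B\setminus T}\mid X^\circ,Y^\circ,W)\ge\E\log|B\setminus T|!-n\log3\ge\E|B\setminus T|\log n-O(n).
\]
Once $U$ is also known, \eqref{eq:omega} and \eqref{eq:loss} bound this entropy by $\sum_{a\in B}\E[\mathbf 1\{a\notin T\}(\log n-L_a)_+]+O(n)$. So the mutual information in \eqref{eq:u} is at least
\[
\sum_{a\in B}\E\big[\mathbf 1\{a\notin T\}\min(L_a,\log n)\big]-O(n).
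\]
Combine these bounds with $\E L_a=e_k$, and then use \eqref{eq:pin} and \eqref{eq:excess}:
\begin{align}
u\le\beta(e_{k+\beta}-e_k)+\sum_{a\in B}\E\big[\mathbf 1\{a\notin T\}(L_a-\log n)_+\big]+O(n)=O(K\eta\beta\log n). \label{eq:ubound}
\end{align}

\smallskip\noindent\emph{Step 6: summing over blocks.}
Let $\tilde Y$ be $Y_V$ with $V\setminus T$ masked. Reveal $X_{S\cap V}$ by starting from $X_{T\cap V}$ and adding the members of $S\setminus T$ block by block. At block $B$, the new entries belong to $U$, the old entries belong to $X^\circ$, and $\tilde Y$ is a function of $(Y^\circ,W)$. Hence, by \eqref{eq:ubound},
\begin{align}
\kappa(X_{S\cap V}\mid\tilde Y)\le\kappa(X_T\mid Y)+Nu\le\kappa(X_T\mid Y)+O(K\eta n\log n). \label{eq:V}
\end{align}
It remains to restore the individuals outside $V$. Let $Y'$ be $Y$ with only $V\setminus T$ masked. Then
\[
\kappa(X_S\mid Y^T)\le\kappa(X_S\mid Y')\le\kappa(X_{S\cap V}\mid\tilde Y)+I(X_V,Y_V;Y'\mid\tilde Y,W)+\kappa(X\setminus X_V\mid X_V,Y).
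\]
The last term is at most $I(X\setminus X_V;Y\mid X_V)+n\log3$. The middle term is at most
\[
I(Y_V;Y'\mid\tilde Y,W)+I(X_V;Y\mid Y_V,W)\le I(X_V;Y\mid Y_V)+2n\log3 .
\]
Here we used Lemma~\ref{lem:basic}(c) and the uniformity of $\pi_{V\setminus T}$ given $Y'$ for fixed $T$. The two remaining mutual informations add up to $I_n-I_{n-r}\le rK\log n$. Together with \eqref{eq:V}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply \eqref{eq:bayes} with $T=\emptyset$, $F=A$ and $S=[n]$. Since $\Psi(A,[n])=\Phi(A)+|A|\log n$, the claim follows from Lemma~\ref{lem:master}. The case $A=[n]$ gives \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:acc}]
Encode $T_1$ with $n$ bits and $\pi_{T_1}$ with the posterior. As $\Phi(T_1)=\Phi(\emptyset)$, the first claim follows.

For a fixed set $A_0$ and a fixed value of the advice, $\E[\mathbf 1\{\text{the estimate is correct on }A_0\}/\mu(A_0)]\le1$. Summing gives $\E[1/\mu(A)]\le2^ne^\chi$. By Jensen's inequality and Theorem~\ref{thm:main}, the nonnegative variable $\Phi(\emptyset)-\Phi(A)$ has mean at most $\xi_n+n+\chi$. If $T\supseteq A$ attains $\Phi(A)$, then
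\[
\Phi(A)+\eta|A|\log n\le i(T)-(1-\eta)|T|\log n\le\Phi(\emptyset)+\eta|T_{1-\eta}|\log n,
\]
which gives the second claim.
\end{proof}

\subsection{Theorem 2}

We first show that no subset holds more than its share of the information.

\begin{lemma}\label{lem:bal}
Under \eqref{eq:hom}, uniformly in $l\le n$,
\[
\E\max_{T\subseteq[l]}\Big\{\iota(X_T;Y_{[l]})-\frac{|T|}lI_l\Big\}=o(n\log n).
\]
\end{lemma}

\begin{proof}
For fixed $T$, expand $\iota(X_T;Y_{[l]})$ by the chain rule in increasing order. The factor of each $k\in T$ is a conditional density for $X_{[k]}\setminus X_{[k-1]}$ given $(X_{[k-1]},Y_{[l]})$, and the true such density is $e^{\lambda_{k,l}}$. Successive conditioning gives
\[
\E\exp\Big(\iota(X_T;Y_{[l]})-\sum_{k\in T}\lambda_{k,l}\Big)\le1 .
\]
Now let $T$ be a uniformly chosen maximizer, so that $\Pr(k\in T)=\E|T|/l$ for every $k$. By Lemma~\ref{lem:basic}(b),
\[
\E\iota(X_T;Y_{[l]})\le n+\sum_k\E[\mathbf 1\{k\in T\}\lambda_{k,l}]\le n+\frac{\E|T|}lI_l+\sum_k\E|\lambda_{k,l}-\E\lambda_{k,l}|.\qedhere
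\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aon}]
(a) The set $T=T_{1-\epsilon/2}$ satisfies $i(T)\ge(1-\epsilon/2)|T|\log n$. Lemma~\ref{lem:bal} gives $\E i(T)\le(1-\epsilon)\E|T|\log n+o(n\log n)$. Hence $\E|T|=o(n)$, and Corollary~\ref{cor:acc} applies.

(b) A posterior draw produces a relabeled array $(Y_{\sigma(e)})_e$ that has the same joint law with $X$ as $Y$ has. Its errors are the points moved by $\sigma$. Let $l=\lceil(1-\frac{\epsilon}{2K})n\rceil$. By regularity,
\[
\Delta:=I_l-l\log l\ge\tfrac\epsilon2\,n\log n .
\]
For $l$-subsets $A,A'$, evaluate the conditional density of $X_A$ given $Y_A$ at each of the $l!$ relabelings of $Y_{A'}$ by $A$. Let $q(A,A')$ be the average. Now draw $A$ uniformly and independently of everything else, and set $A'=\sigma(A)$. Keeping only the relabeling given by $\sigma$, we get
\begin{align}
\E\log q(A,A')\ge I_l-\log l!\ge\Delta. \label{eq:qlow}
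\end{align}

For fixed $A,A'$, the function $q(A,A')$ is a conditional density for $X_A$ given the fully masked $Y_{A'}$. By Definition~\ref{def:model}(ii), the true such density is $\exp\Lambda_{A'}(\emptyset,A\cap A')$, where $\Lambda_{A'}$ refers to the model restricted to $A'$. Lemma~\ref{lem:basic}(a,b) gives, for our random sets,
\[
\E\log q(A,A')\le\E\Lambda_{A'}(\emptyset,A\cap A')+n\log4 .
\]
The set $A'$ is uniform and independent of $(X,Y)$. The restriction to $A'$ therefore has the law of the model on $[l]$, which is $2K$-regular for large $n$. Lemmas~\ref{lem:master} and \ref{lem:bal} hold simultaneously for all subsets of $A'$, so
\[
\E\Lambda_{A'}(\emptyset,A\cap A')\le\frac{\E|A\cap A'|}l\,\Delta+o(n\log n).
\]
Comparison with \eqref{eq:qlow} shows that $\E|A'\setminus A|=o(n)$. But $\E|A'\setminus A|$ equals $\frac{l(n-l)}{n(n-1)}$ times the expected number of points moved by $\sigma$, and this factor is bounded away from zero.
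\end{proof}

\subsection{Theorem 3}

We check regularity and homogeneity, and show that $I_n=J_n+o(n\log n)$. The learner can lower $t$ by rescaling the outputs and adding noise. Also, $J_n$ is continuous in $t$ and vanishes as $t\to0$. We may therefore assume $J_n\le2n\log n$.

For $0\le k<n$, write $x=X_{k+1}$ and
\[
h(z):=\frac{1+tz}{1+sz},\qquad Q_k:=I-h(\Sigma_k)=t\big(I-(I+s\Sigma_k)^{-1}\big),\qquad g_k:=-\log\big(1-x^\top Q_kx\big).
\]
Given the first $k$ pairs, the columns of $\Theta$ are independent Gaussians with covariance $(I+s\Sigma_k)^{-1}$. The predictive law of the output at a unit vector $x'$ is thus $\mathcal N\big(\hat y(x'),(1-x'^\top Q_kx')I_m\big)$, where $\hat y(x')$ is the posterior mean of $\sqrt t\,\Theta^\top x'$. The matrix determinant lemma gives $J_l=\frac m2\sum_{k<l}\E g_k$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:rmt}
Under the assumptions of Theorem~\ref{thm:lin} and $J_n\le2n\log n$:
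\begin{enumerate}
\item[(a)] $\max_k\E(mg_k)^4=O(\log^4n)$;
\item[(b)] $\sum_km\,\E|g_k-\E g_k|=o(n\log n)$;
\item[(c)] $\max_k\frac{m^2}d\,\E\log^2(1-\|Q_kx\|)=o(\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Take densities of $Y_{k+1}$ with respect to $\mathcal N(0,I_m)$. Let $j_k$ be its log-density given the first $k$ pairs and $x$. Let $f_k$ be its log-density given the first $k$ pairs only.

Given the inputs, $j_k$ is a sum of $m$ independent terms $\frac12(g_k+y^2-\zeta^2)$. Here the output $y$ and the normalized residual $\zeta$ are standard Gaussians with squared correlation $e^{-g_k}$. So $j_k$ has conditional mean $mg_k/2$ and conditional variance $m(1-e^{-g_k})\le mg_k$. By Lemma~\ref{lem:rmt}(a,b),
\begin{align}
\max_k\E j_k^2=O(\log^2n),\qquad\sum_k\E|j_k-\E j_k|=o(n\log n). \label{eq:j}
\end{align}
The difference $j_k-(\iota_{k+1}-\iota_k)$ is the log-density of $Y_{k+1}$ given $Y_{[k]}$, which is a log-ratio. By Lemma~\ref{lem:basic}(a), the model is $K$-regular for a constant $K$. Moreover $I_l\le J_l$ for all $l$.

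Next we bound $\E f_k$. The density $e^{f_k}$ is the average of the predictive densities over a uniform unit vector $x'$. Condition on the inputs and on $x'$. A coordinate of $\hat y(x')$ and the same coordinate of $Y_{k+1}$ are then centered and jointly Gaussian, with variances $x'^\top Q_kx'$ and $1$ and covariance $x'^\top Q_kx$. By Mehler's formula, the predictive density of that coordinate has expectation
\[
\sum_{p\ge0}(x'^\top Q_kx)^p=(1-x'^\top Q_kx)^{-1}.
\]
Let $\zeta_0$ be one coordinate of a uniform unit vector, so that $\E e^{z|\zeta_0|}\le2e^{z^2/2d}$. For $a\in[0,1)$, convexity gives $-\log(1-a\zeta_0)\le-|\zeta_0|\log(1-a)$. Jensen's inequality and Lemma~\ref{lem:rmt}(c) now give, uniformly in $k$,
\begin{align}
\E f_k\le\E\log\E_{\zeta_0}\big(1-\|Q_kx\|\zeta_0\big)^{-m}\le\log2+\frac{m^2}{2d}\E\log^2(1-\|Q_kx\|)=o(\log n). \label{eq:f}
\end{align}

By Bayes' rule, $j_k-f_k$ is the log-density of $X_{k+1}$ given $(X_{[k]},Y_{[k+1]})$. Hence, for $k<l$, both $f_k$ and $R_k:=\lambda_{k+1,l}-j_k+f_k$ are log-ratios. Also
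\[
\sum_{k<l}\E R_k=I_l-J_l+\sum_{k<l}\E f_k\le\sum_{k<l}\E f_k .
\]
Lemma~\ref{lem:basic}(a) and \eqref{eq:f} yield
\[
\sum_{k<l}\E|\lambda_{k+1,l}-j_k|\le2\sum_{k<l}\E f_k+4n=o(n\log n).
\]
With \eqref{eq:j}, this proves \eqref{eq:hom} and $I_n=J_n+o(n\log n)$. Theorem~\ref{thm:aon}, applied with $\epsilon/2$, completes the proof.
\end{proof}

\section{Explicit Thresholds}

We evaluate the condition $J_n=n\log n$ in three regimes of Theorem~\ref{thm:lin}.

\subsection{Few responses}
For $d\le n$, equation \eqref{eq:J} reads
\[
J_n=\tfrac m2\big[(n-d)\log(1+s)-\E\log\det((1-t)I+t\Sigma_n)\big].
\]
The expected log-determinant is at most $\operatorname{tr}\Sigma_n=n$. By concavity it is at least $t\,\E\log\det\Sigma_d\ge-O(d)$. So for $m=o(\log n)$ and $d/n\to\alpha<1$, the threshold is
\[
(1-\alpha)\,m\log(1+s)=2\log n .
\]
The factor $1-\alpha$ is the familiar non-coherent loss of degrees of freedom \cite{ZT}. For $m=1$ and $\alpha=0$ we get $s=n^{2+o(1)}$, in agreement with \cite{LWX}.

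\subsection{Dimension below the sample size}
If $d=o(n)$, the appendix gives $J_n\sim\frac m2\sum_{k<n}\log\big(1+\frac{stk}{d+tk}\big)$. When $tn/d\to\infty$, the threshold is the coherent one, $m\log(1+s)=2\log n$. When $tn/d\to\tau\in(0,\infty)$, ignorance of $\Theta$ has a first-order cost, and the threshold is
\[
mt\Big(1-\frac{\log(1+\tau)}\tau\Big)=2\log n .
\]

\subsection{Dimension above the sample size}
If $n=o(d)$, the appendix gives $J_n\sim mt^2n^2/(4d)$, so the threshold is
\[
m=\frac{4d\log n}{t^2n}.
\]
In this regime even correctly paired data reveal $\Theta$ only on a vanishing fraction of the directions. The records can nevertheless be linked once the number of released coordinates passes this value.

\begin{thebibliography}{99}
\bibitem{MH} T. Marzetta and B. Hochwald, ``Capacity of a mobile multiple-antenna communication link in Rayleigh flat fading,'' \emph{IEEE Trans. Inf. Theory}, 1999.
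\bibitem{ZT} L. Zheng and D. Tse, ``Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel,'' \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{CMK} D. Cullina, P. Mittal, and N. Kiyavash, ``Fundamental limits of database alignment,'' \emph{ISIT}, 2018.
\bibitem{DCK} O. Dai, D. Cullina, and N. Kiyavash, ``Database alignment with Gaussian features,'' \emph{AISTATS}, 2019.
\bibitem{SGE} F. Shirani, S. Garg, and E. Erkip, ``A concentration of measure approach to database de-anonymization,'' \emph{ISIT}, 2019.
\bibitem{KNW} D. Kunisky and J. Niles-Weed, ``Strong recovery of geometric planted matchings,'' \emph{SODA}, 2022.
\bibitem{WXY} Y. Wu, J. Xu, and S. Yu, ``Settling the sharp reconstruction thresholds of random graph matching,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{DD} J. Ding and H. Du, ``Matching recovery threshold for correlated random graphs,'' \emph{Ann. Statist.}, 2023.
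\bibitem{Du} H. Du, ``Optimal recovery of correlated Erd\H{o}s--R\'enyi graphs,'' preprint, 2025.
\bibitem{LPRZ} D. Lee, F. Pernice, A. Rajaraman, and I. Zadik, ``The fundamental limits of recovering planted subgraphs,'' \emph{COLT}, 2025.
\bibitem{PWC} A. Pananjady, M. Wainwright, and T. Courtade, ``Linear regression with shuffled data: Statistical and computational limits of permutation recovery,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{LWX} L. Lufkin, Y. Wu, and J. Xu, ``Sharp information-theoretic thresholds for shuffled linear regression,'' \emph{ISIT}, 2024.
\bibitem{ZSL} H. Zhang, M. Slawski, and P. Li, ``The benefits of diversity: Permutation recovery in unlabeled sensing from multiple measurement vectors,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{GWX} S. Gong, Y. Wu, and J. Xu, ``The broken-sample problem revisited II: Detecting hidden linear dependencies,'' arXiv:2611.29186, 2026.
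\bibitem{GGKP} S. Goldwasser, D. Gruber, A. Kalai, and O. Paradise, ``A theory of unsupervised translation motivated by understanding animal communication,'' \emph{NeurIPS}, 2023.
\bibitem{WWXY} H. Wang, Y. Wu, J. Xu, and I. Yolou, ``Random graph matching in geometric models: The case of complete graphs,'' \emph{COLT}, 2022.
\bibitem{EGMM} M. Even, L. Ganassali, J. Maier, and L. Massouli\'e, ``Aligning embeddings and geometric random graphs: Informational results and computational approaches for the Procrustes--Wasserstein problem,'' \emph{NeurIPS}, 2024.
\bibitem{NSX} X. Niu, T. Schramm, and J. Xu, ``High-dimensional Procrustes matching via tree counts,'' arXiv:2607.08538, 2026.
\bibitem{UG} ``Matching Gaussian databases with unknown geometry: From database alignment to graph alignment,'' arXiv:2612.35029, 2026.
\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, 2008.
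\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' \emph{SODA}, 2012.
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, 2021.
\bibitem{OLV} A. van den Oord, Y. Li, and O. Vinyals, ``Representation learning with contrastive predictive coding,'' arXiv:1807.03748, 2018.
\bibitem{ZLW} S. Zhou, J. Lafferty, and L. Wasserman, ``Compressed and privacy-sensitive sparse regression,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{SKD} M. Showkatbakhsh, C. Karakus, and S. Diggavi, ``Privacy-utility trade-off of linear regression under random projections and additive noise,'' \emph{ISIT}, 2018.
\bibitem{PW} Y. Polyanskiy and Y. Wu, \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{DS} K. Davidson and S. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, 2001.
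\bibitem{MP} V. Marchenko and L. Pastur, ``Distribution of eigenvalues for some sets of random matrices,'' \emph{Mat. Sb.}, 1967.
\end{thebibliography}

\appendices
\section{Regression with Many Responses}

We prove Lemma~\ref{lem:rmt}. Constants may depend on the distance of $d/n$ from $1$.

Write each $X_a$ as a normalized standard Gaussian vector. Since $d/\log n\to\infty$, all $n$ squared norms are $(1+o(1))d$ outside an event of probability $n^{-\omega(1)}$. Also $\|\Sigma_k\|\le n$ always. Proposition~\ref{prop:rmt} then gives two facts.
\begin{enumerate}
\item[(F1)] For all $k\le n$, $\E\|\Sigma_k\|^4=O(\max(1,n/d)^4)$.
\item[(F2)] Suppose $k\to\infty$ and $k/d$ has a limit in $[0,\infty]\setminus\{1\}$. Divide the $\min(k,d)$ nonzero eigenvalues of $\Sigma_k$ by $\rho_k=\max(1,k/d)$. With probability tending to one they lie in a fixed compact subinterval of $(0,\infty)$, and their empirical law converges in probability to a deterministic law. This law is the point mass at $1$ if the limit of $k/d$ is $0$ or $\infty$.
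\end{enumerate}

\subsection{Parts (a) and (c)}

In each of two cases we find a scale $\bar g$ such that $\max_k\E g_k^4=O(\bar g^4)$ and $J_n=\Omega(mn\bar g)$. Then $m\bar g=O(\log n)$, which proves (a).

\emph{Case $d<n$.} Let
\[
\gamma(z):=-\log h(z)=\log\Big(1+\frac{stz}{1+tz}\Big),\qquad\bar g:=\gamma(n/d).
\]
The function $\gamma$ is increasing and concave with $\gamma(0)=0$, so $\gamma(az)\le\max(1,a)\gamma(z)$. Both $g_k$ and $-\log(1-\|Q_kx\|)$ are at most $\gamma(\|\Sigma_k\|)$, whose fourth moment is $O(\bar g^4)$ by (F1). For the $\Omega(n)$ indices $k\ge(n+d)/2$, (F2) gives $g_k\ge\gamma(\lambda_{\min}(\Sigma_k))=\Omega(\bar g)$ with probability tending to one. Hence $J_n=\Omega(mn\bar g)$. The quantity in (c) is $O(m^2\bar g^2/d)=O(\log^2n/d)=o(\log n)$.

\emph{Case $d>n$.} Let $\bar g:=t^2n/d$, and let $b$ be the squared norm of the projection of $x$ onto the range of $\Sigma_k$. The variable $\varrho=b/(1-b)$ is independent of $\Sigma_k$. It is a ratio of independent $\chi^2_k$ and $\chi^2_{d-k}$ variables, so $\E\varrho^4=O((n/d)^4)$. Since $t\le\min(1,s)\le2t$,
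\[
\|Q_k\|\le t\min(1,s\|\Sigma_k\|)\le2t^2\max(1,\|\Sigma_k\|).
\]
Using $-\log(1-z)\le z/(1-z)$, $\|Q_k\|\le1$ and $1-\sqrt b\ge(1-b)/2$, we get
\[
g_k\le\|Q_k\|\varrho,\qquad\log^2(1-\|Q_kx\|)\le4\|Q_k\|^2\varrho(1+\varrho).
\]
By (F1), $\E g_k^4=O(\bar g^4)$. For $k\ge n/2$, (F2) shows that the nonzero eigenvalues of $Q_k$ are $\Omega(t^2)$ with probability tending to one. Hence $\E g_k\ge\E x^\top Q_kx=\Omega(\bar g)$, and $J_n=\Omega(mn\bar g)$. The quantity in (c) is $O(m^2t^4n/d^2)=O(m^2\bar g^2/n)=o(\log n)$.

\subsection{Part (b)}

Consider a sequence of indices $k$ as in (F2), and let $\nu$ be the spectral measure of $\Sigma_k$ at $x$. Then
\[
g_k=\log(1+u/v),\qquad u=\int(1-h)\,d\nu,\qquad v=\int h\,d\nu .
\]
The weights of $\nu$ are normalized i.i.d. squared Gaussians, independent of the eigenvalues. By the law of large numbers, the masses of $\nu$ on $(0,\infty)$ and at $0$ are $\min(1,k/d)$ and $(1-k/d)_+$, each up to a factor $1+o_P(1)$. The normalized positive part of $\nu$, rescaled by $\rho_k$, has the limit in (F2).

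Both $\log h(z)$ and $\log(1-h(z))$ are $1$-Lipschitz functions of $\log z$. So $h(\rho_kz)/h(\rho_k)$ and $(1-h(\rho_kz))/(1-h(\rho_k))$ are uniformly Lipschitz, and bounded away from $0$ and $\infty$, on the interval in (F2). It follows that $u$ and $v$ each equal a deterministic number times $1+o_P(1)$. By concavity of $\log(1+z)$, also $g_k=(1+o_P(1))g_k^*$ for a deterministic $g_k^*$. The fourth-moment bound upgrades this to
\[
\E|g_k-g_k^*|=o(\bar g).
\]

Passing to subsequences shows that, for each fixed $\delta\in(0,1/2)$, we have $\E|g_k-\E g_k|=o(\bar g)$ uniformly over $k\ge\delta n$ with $|k/d-1|\ge\delta$. The remaining $O(\delta n)$ indices contribute $O(\delta n\bar g)$. Letting $\delta\to0$ and using $m\bar g=O(\log n)$ proves (b).

Finally, when $d=o(n)$ we can take $g_k^*=\gamma(k/d)$. When $n=o(d)$ we can take $g_k^*=(1-h(1))k/d=t^2k/d$. Summing over $k$ gives the asymptotics of $J_n$ used in Section V.

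\end{document}
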